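# A least-squares proof of the strict feasibility theorem for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

Moré proved that the complementarity problem for a continuous monotone mapping on the nonnegative orthant of $\mathbf R^n$ is solvable whenever it has a strictly feasible point. We give a short proof by minimizing a finite sum of squares. It uses only compactness and the sign of a derivative at a minimum, and needs no fixed point, separation or minimax theorem. We also give elementary proofs of Moré's two other feasibility theorems, for continuous mappings that are diagonally dominant or off-diagonally antitone.

## 1. Introduction

Write $(\cdot,\cdot)$ for the inner product of $\mathbf R^n$ and $\mathbf R^n_+$ for the nonnegative orthant. Inequalities between vectors, strict or not, are meant in every component. For a mapping $F:\mathbf R^n_+\to\mathbf R^n$ with components $f_1,\dots,f_n$, the nonlinear complementarity problem asks for a point $x^*$ with

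$$x^*\ge 0,\qquad Fx^*\ge 0,\qquad (x^*,Fx^*)=0. \tag{1}$$

A point $u\ge0$ is *feasible* if $Fu\ge0$, and *strictly feasible* if $Fu>0$.

Moré [12] found three classes of continuous mappings for which such a point guarantees a solution. The result we take as his main theorem [12, Theorem 3.2] says that strict feasibility is enough when $F$ is monotone. His deduction is brief because the work is done by an existence theorem for arbitrary continuous mappings, quoted from [13]. Behind that theorem stand the Hartman–Stampacchia theorem [7] and Brouwer's fixed point theorem.

Section 2 proves the main theorem from first principles, under its original hypotheses. It is well known that monotone problems can be treated without Brouwer's theorem, so we follow the proof with a comparison to the earlier elementary arguments. The gain is that their central step, an intersection theorem for convex sets, is reduced to one minimization and one line of inequalities.

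Section 3 treats the other two classes [12, Theorems 3.4 and 3.5] and is not needed for the main theorem. We do not consider the convergence of the Jacobi iteration [12, Theorem 3.6]. References are given for credit and comparison only; no proof below depends on them.

## 2. Monotone mappings

For $Fx=Ax-b$ with $A$ positive semidefinite, Cottle [3] showed that a feasible problem is solvable. The nonlinear counterpart of semidefiniteness is the following notion; see Minty [11].

**Definition 2.1.** A mapping $F:\mathbf R^n_+\to\mathbf R^n$ is *monotone* if $(x-y,Fx-Fy)\ge0$ for all $x,y\ge0$.

**Theorem 2.2** (Moré). *Suppose that $F:\mathbf R^n_+\to\mathbf R^n$ is continuous and monotone, and that $Fu>0$ for some $u\ge0$. Then (1) has a solution.*

**Proof.** We look for an $x\ge0$ such that

$$(x-y,Fy)\le0 \tag{2}$$

for every $y\ge0$. First let $Y$ be a finite subset of $\mathbf R^n_+$ containing $u$. With $t_+=\max\{t,0\}$, set

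$$g(x)=\sum_{y\in Y}\big[(x-y,Fy)_+\big]^2 .$$

This function is continuously differentiable, because $(t_+)^2$ has derivative $2t_+$. Since $Fu>0$, the term $y=u$ tends to infinity as $\|x\|\to\infty$ in $\mathbf R^n_+$. Hence $g$ attains its minimum over $\mathbf R^n_+$ at some point $x$. Put $w_y=(x-y,Fy)_+$, so that $\nabla g(x)=2\sum w_y\,Fy$.

Suppose that $g(x)>0$. Then the weighted mean $z=\sum w_y\,y\big/\sum w_y$ is defined and lies in $\mathbf R^n_+$, so $(z-x,\nabla g(x))\ge0$ by minimality. This inequality, the monotonicity of $F$, and the definition of $z$ give in turn

$$g(x)=\sum w_y\,(x-y,Fy)\;\le\;\sum w_y\,(z-y,Fy)\;\le\;\sum w_y\,(z-y,Fz)\;=\;0, \tag{3}$$

a contradiction. Thus $g(x)=0$, and $x$ satisfies (2) for all $y$ in $Y$.

The points $x\ge0$ that satisfy (2) for $y=u$ form a compact set, again because $Fu>0$. For each $y\ge0$, (2) defines a closed subset of this set, and we have just shown that any finitely many of these subsets meet. Therefore some $x^*\ge0$ satisfies (2) for all $y\ge0$.

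Finally, let $0<t<1$ and let $e^i$ be the $i$th unit vector. The choices $y=x^*+te^i$ and $y=(1-t)x^*$ in (2) yield

$$f_i(x^*+te^i)\ge0,\qquad \big(x^*,F((1-t)x^*)\big)\le0 .$$

Letting $t\to0$ gives $Fx^*\ge0$ and $(x^*,Fx^*)\le0$. Since $x^*\ge0$, this is (1). ∎

Continuity of $F$ enters only in the last step, and only along line segments. The function $g$ is smooth however rough $F$ may be, because it involves $F$ only through the constant vectors $Fy$, $y\in Y$. The hypothesis $Fu>0$ cannot be relaxed to $Fu\ge0$: this question was left open in [12], and Megiddo [9] gave a counterexample.

The outline of the proof belongs to Minty [10, 11]: solve finitely many of the inequalities (2), pass to all of them by compactness, and let $y$ approach $x^*$. The last two steps are routine, and all the difficulty lies in the first. That step can be obtained from the theory of linear inequalities or the minimax theorem, but one of these must then be proved.

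The closest self-contained treatment known to us is that of Granas and Lassonde [5], as presented in [8, Theorem 1, Proposition 2 and Theorem 4]. There monotonicity is first used to show that, for every finite $Y$, the half-spaces (2) cover the convex hull of $Y$. A convex form of the Knaster–Kuratowski–Mazurkiewicz lemma is then proved by induction on the number of sets. Each step of the induction builds an auxiliary polytope, minimizes a maximum of distance functions over it, and perturbs the minimizer. That lemma also applies to problems that are not monotone. For the present theorem, (3) removes the covering statement, the induction and the auxiliary polytopes, because the violations $w_y$ themselves supply the convex combination that is needed.

Another elementary route is to average the iterates of a projection method, in the manner of Bruck [2]. It requires a choice of step sizes, a telescoping estimate and a bound on the iterates or their averages, followed by the same final step. Crouzeix [4] has also given an elementary existence proof for monotone variational inequalities on compact sets. We know that note only from its abstract and so cannot compare it with ours in detail. The proof above works on the orthant directly and needs no preliminary result for compact sets.

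The device behind (3) has its own history. A sum of squared positive parts, with those positive parts used as weights, appears in the work of Brown and von Neumann [1] on symmetric games and in the regret matching of Hart and Mas-Colell [6]. Schoenberg [15] proved the related theorem of Kirszbraun by minimizing a worst violation. Our contribution is the application of the sum of squares directly to (2), where its minimizer solves the finite system at once. We have not seen this argument elsewhere.

## 3. Other classes of functions

For the two remaining classes, ordinary feasibility is enough. The first generalizes the diagonally dominant matrices with nonnegative diagonal. In [12] it is handled by the same topological theorem as the monotone class, but the intermediate value theorem suffices.

Following Moré and Rheinboldt [14], call $F$ a *P-function* on a set if any two distinct points $x,y$ of the set satisfy $(x_k-y_k)[f_k(x)-f_k(y)]>0$ for some $k$. The next lemma is known. Its uniqueness argument is that of [12, Theorem 2.3], while existence is usually taken from [7]. We use instead the classical method of eliminating one variable at a time.

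**Lemma 3.1.** *Let $r>0$, and let $F$ be a continuous P-function on $[0,r]^n$. Then exactly one $x$ in $[0,r]^n$ satisfies*

$$(x_i-t)f_i(x)\le0\qquad\text{for } 0\le t\le r,\quad i=1,\dots,n. \tag{4}$$

**Proof.** Suppose that $x$ and $y$ both satisfy (4). Take $t=y_i$ for $x$ and $t=x_i$ for $y$, and add. This gives $(x_i-y_i)[f_i(x)-f_i(y)]\le0$ for every $i$, so $x=y$.

For existence, note that every continuous real function $\varphi$ on $[0,r]$ has a point $s$ with $(s-t)\varphi(s)\le0$ for all $t$ in $[0,r]$. Indeed, take $s=0$ if $\varphi(0)\ge0$, take $s=r$ if $\varphi(r)\le0$, and otherwise take a zero of $\varphi$. This settles $n=1$.

Let $n>1$ and fix the last variable at $s\in[0,r]$. Then $f_1,\dots,f_{n-1}$ form a continuous P-function of the other variables. By induction there is exactly one $y(s)$ in $[0,r]^{n-1}$ such that the point $(y(s),s)$ satisfies (4) for all $i<n$. If $s_m\to s$, every limit point of the bounded sequence $y(s_m)$ has this same property and hence equals $y(s)$. Thus $y(s)$ is continuous in $s$. Applying the one-dimensional observation to $\varphi(s)=f_n(y(s),s)$ gives an $s$ for which (4) also holds with $i=n$. ∎

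In the next statement, $\|x\|_\infty=\max_i|x_i|$.

**Theorem 3.2** (Moré). *Suppose that $F:\mathbf R^n_+\to\mathbf R^n$ is continuous, and that*

$$(x_k-y_k)[f_k(x)-f_k(y)]\ge0 \tag{5}$$

*whenever $x,y\ge0$ are distinct and $|x_k-y_k|=\|x-y\|_\infty$. If there is a feasible point $u$, then (1) has a solution.*

**Proof.** As in [12], fix $r>2\|u\|_\infty$. For $\varepsilon>0$, the mapping $Hx=Fx+\varepsilon(x-u)$ satisfies (5) with strict inequality, so it is a P-function. Let $x$ be the point given by Lemma 3.1 for $H$.

Suppose that some $x_i$ equals $r$. Then $\|x-u\|_\infty>\|u\|_\infty$. Since $x\ge0$, an index $k$ with $|x_k-u_k|=\|x-u\|_\infty$ must have $x_k>u_k$. Hence

$$(x_k-u_k)h_k(x)>(x_k-u_k)h_k(u)=(x_k-u_k)f_k(u)\ge0,$$

which contradicts (4) for $H$ with $t=u_k$.

So $x_i<r$ for all $i$, and the choices $t=r$ and $t=0$ in (4) give $h_i(x)\ge0$ and $x_ih_i(x)\le0$. Thus $x$ solves (1) for $H$. As $\varepsilon\to0$ these solutions stay in $[0,r]^n$, and any of their limit points solves (1) for $F$. ∎

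The last class generalizes the matrices whose off-diagonal entries are nonpositive. A mapping $F$ is *off-diagonally antitone* on $\mathbf R^n_+$ if $f_k(x)\le f_k(y)$ whenever $x\ge y\ge0$ and $x_k=y_k$. Here the iteration used in [12] can be replaced by one minimization. This is the standard least-element idea, found in the work of Tamir [16], and we include it only for completeness.

**Theorem 3.3** (Moré, Tamir). *Suppose that $F:\mathbf R^n_+\to\mathbf R^n$ is continuous and off-diagonally antitone, and that $u$ is feasible. Then (1) has a solution $x^*\le u$. If also $F0\le0$, then $Fx^*=0$.*

**Proof.** Let $x^*$ minimize $x_1+\dots+x_n$ over the nonempty compact set $\{x:0\le x\le u,\ Fx\ge0\}$. Suppose that $x_i^*>0$ and $f_i(x^*)>0$ for some $i$. A small decrease in $x_i^*$ keeps $f_i$ positive and does not decrease any other component of $F$. This contradicts minimality, so $x^*$ solves (1).

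Now let $F0\le0$. If $x_i^*>0$, then $f_i(x^*)=0$ by (1). If $x_i^*=0$, then $0\le f_i(x^*)\le f_i(0)\le0$. ∎
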